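# Learning in Markets with Unequal Costs: When Is Following the Price Right?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Proportional Response (PR), the rule by which a capital-constrained firm reinvests in each good the revenue that the good brought in. Cheung, Leonardos and Piliouras proved that PR converges when demand is unit-elastic and all firms have the same costs. We let every firm have its own cost and its own valuation for every good. Market equilibria can then form a non-convex set with a continuum of prices, so no convex program describes them. Nevertheless, we prove that PR converges in every such market when demand is elastic, and we identify the equilibrium prices that it selects. This condition is exact: every other price function admits a market in which PR cycles. For the price functions $X^{-\gamma}$ we obtain three regimes. If $\gamma\le1$, PR converges in all markets. If $1<\gamma<2$, it converges in almost all markets, yet it is chaotic in some with three firms and two goods. If $\gamma\ge2$, it cycles on an open set of markets.

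## 1 Introduction

Firms in distributed production economies rarely share a technology. One miner's hardware is efficient on one blockchain and poor on another, and a crowd worker is quick at some tasks and slow at others. The same firms may also value the rewards differently. A learning protocol for such economies should tolerate both kinds of heterogeneity.

Cheung, Leonardos and Piliouras [1] compared greedy learning rules with the price-following PR protocol in this setting. They found two influences that make greedy rules less stable. Best Response loses stability when the ratio of two firms' costs exceeds $3+2\sqrt2$. In their computations, Gradient Ascent becomes chaotic more readily as demand becomes less elastic. Their convergence theorem for PR, on the other hand, assumes equal costs and unit elasticity. With one good, cost differences can be absorbed into valuations and budgets, but with several goods they cannot. We therefore ask: *does following the price withstand the two influences that destabilize greed?*

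**Our contribution.** We first show that unequal costs remove the structure on which the analysis in [1] rests. Even at unit elasticity, the equilibrium set can be non-convex, equilibrium prices need not be unique, and no convergence rate holds uniformly over bounded parameters (Proposition 1).

Our main result is that PR converges regardless (Theorem 1). Costs, valuations and budgets are arbitrary. The only requirement is that the total revenue of a good does not fall when its output rises. The proof replaces convexity by monotonicity: the update of the *cumulative log-prices* preserves order.

The requirement is necessary. Moreover, for the price function $X^{-\gamma}$, PR can be chaotic as soon as $\gamma>1$ (Theorem 3). For $\gamma<2$, however, any failure to converge needs an exact algebraic coincidence among the parameters (Theorem 2).

| Price function $X^{-\gamma}$ | Behavior of PR |
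|---|---|
| $0<\gamma\le1$ | converges in every market |
| $1<\gamma<2$ | converges in almost every market, chaotic in some |
| $\gamma\ge2$ | cycles on an open set of one-firm markets |

**Other Related Work.** The convergence theory of PR began with [2, 3]. Its interpretation as mirror descent is due to [4], and was extended to CES utilities in [5] and to quasi-linear utilities in [6, 1]. Exchange economies and asynchronous updates are treated in [7, 8]. The closest result that avoids convex programs is that of Cheung, Cole and Tao [9] on gross substitutes utilities. In all these works, buyers pay a common price for each good. The potential argument of [9] shows that prices approach those of an arbitrarily chosen equilibrium, which is false in our model. Markets with buyer-specific taxes or transaction costs have been studied from a computational viewpoint [10, 11]. We know of no earlier convergence theorem for PR that allows arbitrary costs together with arbitrary valuations.

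Several of our tools come from other areas. The link between order preservation and non-expansiveness is from [12], and comparing iterates with discounted fixed points is a classical technique [13]. Monotonicity also replaces convexity in matching models with imperfectly transferable utility [14]. Lemma 4 adapts an argument from consensus theory [15, 16]. Lemma 5 is a many-firm version of Yu's monotonicity theorem for multiplicative algorithms in optimal design [17], whose concavity hypothesis corresponds to our condition on $X^2P(X)$. Our chaotic markets approximate Hassell's population map [18].

**Paper Outline.** Section 2 defines the model and Section 3 states the results. Sections 4 and 5 explain the methods, and the appendices complete the proofs.

## 2 Models and Definitions

Let $N$ be a finite set of firms and $M$ a finite set of goods. We call the elements of their disjoint union *nodes*. An *edge* $ij\in\mathcal E\subseteq N\times M$ indicates that firm $i$ can produce good $j$. Every node lies on an edge, and all sums range over edges.

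**Cournot Competition with Firm-Specific Costs.** Firm $i$ has capital $K_i>0$. On each of its edges it has a marginal cost $\alpha_{ij}>0$ and a valuation $v_{ij}>0$. We write $r_{ij}=v_{ij}/\alpha_{ij}$.

Good $j$ has a *price function* $P_j:(0,\infty)\to(0,\infty)$. Throughout, price functions are continuously differentiable, have negative derivative, and tend to infinity at $0$. We call $P_j$ *elastic* if $XP_j(X)$ is non-decreasing. This includes the unit-elastic function $1/X$.

A *profile* is a vector of outputs $x=(x_{ij})\ge0$ whose totals $X_j=\sum_i x_{ij}$ are all positive. Its prices, spendings and revenues are
$$\pi_j=P_j(X_j),\qquad B_i=\sum_j\alpha_{ij}x_{ij},\qquad S_i=\sum_j v_{ij}\pi_jx_{ij}.$$
It is *feasible* if $B_i\le K_i$ for all $i$.

**Definition 1 (Market equilibrium).** A feasible profile $x$ is a *market equilibrium* (ME) if, with prices held fixed at $\pi(x)$, each firm's outputs maximize its profit $S_i-B_i$ subject to $B_i\le K_i$.

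**Connection to Contests and Fisher Markets.** When $P_j(X)=1/X$, firm $i$ earns $v_{ij}x_{ij}/X_j$ from good $j$. This is a Tullock contest in which firms convert money into effort at different rates. Its price-taking version is a quasi-linear Fisher market in which firm $i$ pays the personal price $\alpha_{ij}X_j$ for a unit share of good $j$. The model of [1] is the case $\alpha_{ij}=\alpha_j$. The general case behaves quite differently.

**Proposition 1.** *Let there be two goods, each with price function $1/X$.*

*(a) There is a three-firm market whose set of MEs is non-convex and has a continuum of price vectors.*

*(b) For every $\delta\in(0,1]$ there is a two-firm market, with all parameters in $[1,6]$, whose only equilibrium price vector is $(1/2,1/2)$. From a positive starting point independent of $\delta$, PR keeps both prices above $4/7$ in all rounds $t\le1/\delta$.*

A positive matrix $(c_{ij})$ *factorizes* on $E\subseteq\mathcal E$ if there are positive numbers $a_i,b_j$ with $c_{ij}=a_ib_j$ for all $ij\in E$.

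**Definition 2 (Non-resonance).** A market is *non-resonant* if $\alpha$ factorizes on every edge set on which $r$ factorizes.

Every positive matrix factorizes on a forest. It factorizes on a cycle only if its alternating product around that cycle equals $1$. Hence, for any costs, the market is non-resonant for an open, full-measure set of valuations. Markets with $\alpha_{ij}=\alpha_j$, or with $v_{ij}=v_j$, are always non-resonant.

## 3 Our Main Results

**Proportional Response.** Each firm spends on each good the revenue that it last received from that good. If the total exceeds its capital, it scales all spendings down proportionally. Define
$$\beta_i(x)=\max\{1,S_i/K_i\},\qquad g_{ij}(x)=\frac{r_{ij}\pi_j(x)}{\beta_i(x)}.$$
The protocol is
$$x^{t+1}=Tx^t,\qquad (Tx)_{ij}=g_{ij}(x)\,x_{ij}. \tag{1}$$
Since $B_i(Tx)=\min\{S_i(x),K_i\}$, the profile $Tx$ is always feasible. For $P_j=1/X$ and $\alpha_{ij}=\alpha_j$, rule (1) is the PR-QLIN protocol of [1].

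We say that *PR converges* in a market if, from every feasible $x^0$ that is positive on all edges, the prices $\pi(x^t)$ converge and every limit point of $(x^t)$ is an ME.

**Theorem 1 (Elastic demand).** *If all price functions are elastic, then PR converges for all costs, valuations and budgets. Moreover, for each integer $t\ge1$ the system*
$$\xi_{ij}=x^0_{ij}\,g_{ij}(\xi)^t\qquad(ij\in\mathcal E) \tag{2}$$
*has a unique solution $\xi^t$, and $\lim_t\pi(x^t)=\lim_t\pi(\xi^t)$.*

In (2), the outputs of firm $i$ are proportional to $x^0_{ij}(r_{ij}\pi_j)^t$. This is a logit choice with prior $x^0$ and precision $t$. So when there are many equilibrium prices, PR selects the limit of the logit equilibrium prices.

**Theorem 2 (Moderately inelastic demand).** *Suppose that each function $X^2P_j(X)$ is strictly increasing and tends to $0$ as $X\to0$. Then in every non-resonant market, the equilibrium prices are unique and PR converges.*

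**Cycles and Li-Yorke Chaos.** We use the same notion of chaos as [1].

**Definition 3.** Let $f$ be a continuous self-map of a compact interval. A set is *scrambled* if all distinct points $a,b$ in it satisfy
$$\liminf_t|f^t(a)-f^t(b)|=0<\limsup_t|f^t(a)-f^t(b)|.$$
The map is *Li-Yorke chaotic* if it has an uncountable scrambled set and periodic points of all periods.

**Theorem 3 (Sharpness).** *Let all goods have the price function $P$.*

*(a) If $P$ is not elastic, then PR has a positive orbit of period two in some market with two firms and two goods.*

*(b) If $P=X^{-\gamma}$ with $\gamma>1$, then some market with three firms and two goods has an invariant arc of positive profiles on which PR has positive topological entropy and an uncountable scrambled set. If $\gamma>3/2$, the market can be chosen so that PR is Li-Yorke chaotic on the arc.*

*(c) If $X^2P(X)$ is not injective, then PR has an orbit of period two in some market with one firm and one good. If $P=X^{-\gamma}$ with $\gamma\ge2$, this happens in every such market with $K/\alpha>r^{1/\gamma}$.*

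*Remark.* By Theorems 1 and 3(a), PR converges in all markets with price function $P$ if and only if $P$ is elastic. By Theorem 2, when $\gamma<2$, an arbitrarily small change in the valuations turns the chaotic markets of Theorem 3(b) into convergent ones.

## 4 Proportional Response Dynamics

Both convergence proofs have two steps. We show that the time averages of the log-prices converge, and then that the prices themselves do. We begin with two basic facts.

**Lemma 1.** *An ME exists. A profile $x$ is an ME if and only if $g_{ij}(x)\le1$ on all edges, with equality whenever $x_{ij}>0$.*

**Lemma 2.** *Under the demand assumption of Theorem 1 or of Theorem 2, $\inf_tX_j^t>0$ for every good $j$.*

Let $\ell(x)$ be the vector indexed by nodes with entries $\ell_j=\ln\pi_j$ and $\ell_i=\ln\beta_i$. Put $H^t=\sum_{s<t}\ell(x^s)$. Iterating (1) gives
$$x^t=x(t,H^t),\qquad\text{where}\quad x(t,H)_{ij}=x^0_{ij}\,r_{ij}^t\,e^{H_j-H_i}. \tag{3}$$
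By Lemma 2, the orbit stays in a compact set of profiles, on which $\ell$ and $T$ are continuous.

**Elastic Demand.** By (3), $H^{t+1}=\Phi_t(H^t)$, where $\Phi_t(H)=H+\ell(x(t,H))$. In coordinates,
$$\Phi_t(H)_j=H_j+\ln P_j\Big(e^{H_j}\sum_ix^0_{ij}r_{ij}^te^{-H_i}\Big),$$
$$\Phi_t(H)_i=\max\Big\{H_i,\ \ln\sum_j\frac{v_{ij}x^0_{ij}r_{ij}^t}{K_i}\,e^{\Phi_t(H)_j}\Big\}.$$
The first expression is non-decreasing in each $H_i$ because $P_j$ decreases. It is non-decreasing in $H_j$ precisely because $P_j$ is elastic. So $\Phi_t$ preserves order. It also commutes with adding a constant to all coordinates. Applying it to $H\le H'+\|H-H'\|_\infty\mathbf 1$, and then exchanging $H$ and $H'$, gives
$$\|\Phi_t(H)-\Phi_t(H')\|_\infty\le\|H-H'\|_\infty. \tag{4}$$
This uses no relation between costs and valuations, and it yields the first step.

**Lemma 3.** *If demand is elastic, then (2) has a unique solution $\xi^t$. There is an ME $x^*$ such that $H^t/t$ and $\ell(\xi^t)$ both tend to $\ell(x^*)$.*

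Non-expansive maps can still oscillate. To exclude this, we use the fact that goods influence each other through the firms that produce both. Unequal costs make this influence asymmetric, but only by a bounded factor, so the following lemma applies.

**Lemma 4.** *Let $w^t\in\mathbb R^m_{\ge0}$ satisfy $w^{t+1}\le A^tw^t+\varepsilon_t\mathbf 1$, where $\varepsilon_t\ge0$ is summable and each $A^t$ is row-stochastic. Suppose that $A^t_{jj}\ge c$ and $A^t_{jk}\ge cA^t_{kj}$ for all $j,k,t$ and some $c\in(0,1]$. Then $\max_jw_j^t$ converges, and some fixed coordinate of $w^t$ has the same limit.*

**Moderately Inelastic Demand.** Now $\Phi_t$ need not preserve order, and we work on the limit set of the orbit instead. By (3), $r$ factorizes on the support of every limit point. In a non-resonant market $v=r\alpha$ then factorizes there too, and a weighted social surplus increases along the dynamics.

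**Lemma 5.** *Let each $X^2P_j(X)$ be strictly increasing, and let $v_{ij}=\omega_j/\kappa_i$ on $E$, with $\omega,\kappa>0$. Define*
$$W_E(x)=\sum_j\omega_j\int_1^{X_j}P_j(s)\,ds-\sum_i\kappa_iB_i(x).$$
*For every feasible $x$ supported in $E$, we have $W_E(Tx)\ge W_E(x)$, with equality only if $Tx=x$. On the fixed points supported in $E$, both $W_E$ and $\ell$ take finitely many values.*

Different supports have different surplus functions, so the orbit might still wander among them forever. A cut argument rules this out.

**Lemma 6.** *Under the assumptions of Theorem 2, $H^t/t\to\ell(x^*)$ for every ME $x^*$.*

## 5 Cycles and Chaos

Unequal costs separate a firm's money from its output. A firm can be the main producer of one good while spending nearly all its capital on another. When the relative price of good 1 rises, one firm can then expand good 1 and a second firm can contract good 2, each by the full relative change. The ratio of the two outputs thus reacts twice as strongly as the portfolio of any single firm.

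In Appendix C we use this effect to build a market with an invariant curve, on which PR is arbitrarily close to
$$z\mapsto\frac{\lambda z}{(1+z)^{2\gamma}}.$$
For large $\lambda$ and in logarithmic coordinates, this map approaches a tent map with slopes $1$ and $-(2\gamma-1)$. The tent map has positive entropy for every $\gamma>1$, and positive entropy survives small perturbations.

## 6 Conclusions

With elastic demand, following the price leads to equilibrium whatever the firms' technologies, even when the equilibria form a non-convex set. With inelastic demand, price-following can itself be chaotic, although for $X^{-\gamma}$ with $\gamma<2$ this requires resonance. Our convergence results are qualitative, and Proposition 1(b) shows that any rate must depend on more than the magnitudes of the parameters. It would be interesting to bound the convergence time in terms of the distance to resonance.

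## References

[1] Y. K. Cheung, S. Leonardos, G. Piliouras. Learning in markets: greed leads to chaos but following the price is right. arXiv:2103.08529, 2021.

[2] F. Wu, L. Zhang. Proportional response dynamics leads to market equilibrium. STOC, 2007.

[3] L. Zhang. Proportional response dynamics in the Fisher market. *Theoret. Comput. Sci.* 412, 2011.

[4] B. Birnbaum, N. Devanur, L. Xiao. Distributed algorithms via gradient descent for Fisher markets. EC, 2011.

[5] Y. K. Cheung, R. Cole, Y. Tao. Dynamics of distributed updating in Fisher markets. EC, 2018.

[6] Y. Gao, C. Kroer. First-order methods for large-scale market equilibrium computation. NeurIPS, 2020.

[7] S. Brânzei, N. Devanur, Y. Rabani. Proportional dynamics in exchange economies. EC, 2021.

[8] Y. Kolumbus, M. Levy, N. Nisan. Asynchronous proportional response dynamics in markets with adversarial scheduling. arXiv:2307.04108, 2023.

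[9] Y. K. Cheung, R. Cole, Y. Tao. Proportional response dynamics in gross substitutes markets. arXiv:2506.02852, 2025.

[10] B. Codenotti, L. Rademacher, K. Varadarajan. Computing equilibrium prices in exchange economies with tax distortions. ICALP, 2006.

[11] S. Chakraborty, N. Devanur, C. Karande. Market equilibrium with transaction costs. WINE, 2010.

[12] M. Crandall, L. Tartar. Some relations between nonexpansive and order preserving mappings. *Proc. Amer. Math. Soc.* 78, 1980.

[13] E. Kohlberg, A. Neyman. Asymptotic behavior of nonexpansive mappings in normed linear spaces. *Israel J. Math.* 38, 1981.

[14] A. Galichon, S. Kominers, S. Weber. Costly concessions: an empirical framework for matching with imperfectly transferable utility. *J. Polit. Econ.* 127, 2019.

[15] J. Hendrickx, J. Tsitsiklis. Convergence of type-symmetric and cut-balanced consensus seeking systems. *IEEE Trans. Automat. Control* 58, 2013.

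[16] S. Bolouki, R. Malhamé. Linear consensus algorithms based on balanced asymmetric chains. *IEEE Trans. Automat. Control* 60, 2015.

[17] Y. Yu. Monotonic convergence of a general algorithm for computing optimal designs. *Ann. Statist.* 38, 2010.

[18] M. Hassell. Density-dependence in single-species populations. *J. Anim. Ecol.* 44, 1975.

[19] T.-Y. Li, J. Yorke. Period three implies chaos. *Amer. Math. Monthly* 82, 1975.

[20] L. Alsedà, J. Llibre, M. Misiurewicz. *Combinatorial Dynamics and Entropy in Dimension One*, 2nd ed. World Scientific, 2000.

## Appendix A. Equilibrium Characterizations

### A.1 Proof of Lemma 1

Replace each $P_j$ by $\min\{P_j,L\}$, which extends continuously to $0$. Kakutani's theorem gives outputs within budget that are optimal for every firm at the truncated prices they induce.

Suppose that some truncated price equals $L$, where $r_{\min}L>1$. A firm adjacent to that good then spends all its capital, and only on goods priced at least $Lr_{\min}/r_{\max}$. The outputs of such goods tend to $0$ as $L\to\infty$, so this is impossible for large $L$. Hence the truncation is inactive, and we have an ME.

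By linear programming duality, a feasible $x$ is an ME exactly when there are numbers $\nu_i\ge1$ such that:

- $r_{ij}\pi_j\le\nu_i$, with equality when $x_{ij}>0$;
- $B_i=K_i$ when $\nu_i>1$.

These conditions give $S_i=\nu_iB_i$, hence $\nu_i=\beta_i(x)$, and the stated condition on $g$ follows. Conversely, the condition on $g$ gives $Tx=x$. So $B_i=\min\{S_i,K_i\}$, and we may take $\nu_i=\beta_i(x)$. ∎

### A.2 Proof of Proposition 1

Let $K_1=K_2=2$, $\alpha_{11}=\alpha_{22}=1$, $\alpha_{12}=\alpha_{21}=2$, and $v_{ij}=3\alpha_{ij}$. Suppose that each of these firms spends a fraction $s$ of its capital on its cheaper good and the rest on the other. Together they produce $1+s$ units of each good.

(a) Add a third firm with capital $1/2$, costs $1$ and valuations $3/2$. Let it produce $y\in[0,1/4]$ of each good, so that both totals equal $X=1+s+y$. Firms 1 and 2 are optimal for all $(s,y)$, since both goods return $3/X>1$ per unit of money. Firm 3 is optimal exactly when $X=3/2$, or $X<3/2$ and $y=1/4$, or $X>3/2$ and $y=0$.

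So $(s,0)$ is an ME for every $s\in[1/2,1]$, which gives a continuum of prices. The points $(0,1/4)$ and $(1,0)$ are MEs. Their midpoint has $X=13/8$ and $y>0$, so it is not.

(b) In the two-firm market, multiply $v_{11}$ and $v_{22}$ by $1+\delta$. The market is now non-resonant, and $s=1$ is an ME with both prices $1/2$. These are the only equilibrium prices, by Theorem 2. Start PR at $s=1/2$. The state stays symmetric, both firms spend all their capital, and $s/(1-s)$ is multiplied by $1+\delta$ in each round. For $t\le1/\delta$ this ratio is less than $3$. Hence $s<3/4$, and the prices $1/(1+s)$ exceed $4/7$. ∎

## Appendix B. Missing Proofs in Section 4

Constants may depend on the market and on $x^0$, but not on $t$. Given an ME $x^*$, a star denotes evaluation at $x^*$. We write
$$\rho_{ij}=g_{ij}(x^*)\le1,\qquad E^*=\{ij:\rho_{ij}=1\},\qquad h^t=H^t-t\ell^*.$$
The support of $x^*$ lies in $E^*$, and (3) becomes
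$$x^t_{ij}=x^0_{ij}\,\rho_{ij}^t\,e^{h^t_j-h^t_i}. \tag{5}$$
If $h^t=o(t)$, the outputs outside $E^*$ therefore decay exponentially. If moreover $\ell(x^t)\to\ell^*$, every limit point $a$ is supported in $E^*$ and has $g(a)=\rho$, so it is an ME by Lemma 1. Thus, to prove that PR converges, it suffices to prove $\ell(x^t)\to\ell^*$.

### B.1 Proof of Lemma 2

Under either assumption, $Q_j(X)=X^2P_j(X)$ is increasing and tends to $0$ at $0$. Feasible totals are bounded by some $\bar X$. Put $U_t=\max_{s\le t}\max_i\beta_i(x^s)$. By (1),
$$X_j^{s+1}\ge r_{\min}X_j^sP_j(X_j^s)/U_t\qquad(s\le t). \tag{6}$$
Let $Y=X_j^{t+1}$ and suppose $Y<X_j^0$. Choose $s\le t$ with $X_j^s>Y\ge X_j^{s+1}$. For any $\delta>0$, (6) gives
$$YP_j(Y)=\frac{Q_j(Y)}{Y}\le\frac{U_t}{r_{\min}}\cdot\frac{X_j^s\,Q_j(Y)}{Q_j(X_j^s)}\le\frac{U_t}{r_{\min}}\max\Big\{\delta,\ \frac{\bar XQ_j(Y)}{Q_j(\delta)}\Big\}.$$
The last step distinguishes $X_j^s\le\delta$ from $X_j^s>\delta$.

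For $Y$ below a threshold depending on $\delta$, the maximum equals $\delta$. For all other $Y\le\bar X$, the quantity $YP_j(Y)$ is bounded. So in all cases $YP_j(Y)\le\delta U_t/r_{\min}+C_\delta$. Since $S_i\le v_{\max}\sum_jX_j\pi_j$, a small enough $\delta$ gives $U_{t+1}\le\max\{U_t,\ U_t/2+C\}$. Hence $U_t$ is bounded by some $U$.

Choose $\delta'>0$ with $r_{\min}P_j(\delta')\ge U$. By (6), if $X_j^t\le\delta'$ then $X_j^{t+1}\ge X_j^t$. Otherwise $X_j^{t+1}\ge r_{\min}\delta'P_j(\bar X)/U$. ∎

### B.2 Proof of Lemma 3

**Step 1: solving (2).** By (4), the map $\mu\mapsto\Phi_t(t\mu)/(t+1)$ is a contraction. Its fixed point equation is $\mu=\ell(x(t,t\mu))$. The substitutions $\xi=x(t,t\mu)$ and $\mu=\ell(\xi)$ identify this equation with (2). So $\xi^t$ exists and is unique.

**Step 2: compactness.** Write $\xi=\xi^t$ and $g=g(\xi)$. The profile $T\xi=(x^0_{ij}g_{ij}^{t+1})$ is feasible, so $g_{ij}\le C^{1/(t+1)}$. Also, $\xi_{ij}$ lies between $x^0_{ij}$ and $(T\xi)_{ij}$, so it is bounded.

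If $\beta_i(\xi)>1$, firm $i$ exhausts its capital at $T\xi$. Then $(T\xi)_{ij}$ is at least a positive constant for some $j$. The same follows for $\xi_{ij}$ and $g_{ij}$, so $\beta_i=r_{ij}\pi_j/g_{ij}$ is bounded. Thus all $\beta_i(\xi)$ are bounded, and so are all prices $\pi_j=g_{ij}\beta_i/r_{ij}$. The $\xi^t$ therefore lie in a compact set of profiles.

Let $\xi^{t_k}\to x^*$ with $t_k\to\infty$. Then $g(x^*)\le1$. By (2), $x^*_{ij}=0$ whenever $g_{ij}(x^*)<1$. So $x^*$ is an ME.

**Step 3: comparison.** Fix $k$ and set $\hat H^t=t_k\,\ell(\xi^{t_k})+(t-t_k)\ell^*$. Then
$$x(t,\hat H^t)_{ij}=\xi^{t_k}_{ij}\,\rho_{ij}^{\,t-t_k}.$$
As $t\to\infty$, this tends to the profile $\zeta^k$ that equals $\xi^{t_k}$ on $E^*$ and vanishes elsewhere. By (4),
$$\|H^{t+1}-\hat H^{t+1}\|_\infty\le\|H^t-\hat H^t\|_\infty+\|\ell(x(t,\hat H^t))-\ell^*\|_\infty.$$
Summing and dividing by $t$ gives
$$\limsup_t\|H^t/t-\ell^*\|_\infty\le\|\ell(\zeta^k)-\ell^*\|_\infty.$$
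Since $\zeta^k\to x^*$ as $k\to\infty$, we get $H^t/t\to\ell^*$. This holds for every limit point $x^*$ of $(\xi^t)$. All of them therefore share the value $\ell^*$, and $\ell(\xi^t)\to\ell^*$. ∎

### B.3 Proof of Lemma 4

Let $w_{(1)}\ge\dots\ge w_{(m)}$ be the sorted coordinates of $w$. Put $\tau=c/m$ and $L_d(w)=\sum_{a\le d}\tau^aw_{(a)}$. We claim that $L_d(Aw)\le L_d(w)$ for $A=A^t$ and every $d\le m$.

Order the columns of $A$ by decreasing $w$, and its rows by decreasing $Aw$. For $1\le b<m$, let $J$ index the first $b$ columns and $J'$ the first $b$ rows. Put
$$O_b=\sum_{j\in J',\,k\notin J}A_{jk},\qquad I_b=\sum_{j\notin J',\,k\in J}A_{jk}.$$
If $J=J'$, then $O_b\ge cI_b$. Otherwise $O_b$ contains an entry $A_{jj}\ge c$, while $I_b\le m$. In both cases $O_b\ge\tau I_b$.

With the two orders fixed, $L_d(Aw)-L_d(w)$ is a linear form in $w$ that vanishes on constant vectors. The vector $w$ is a constant plus a non-negative combination of the indicators $\mathbf 1_J$. On $\mathbf 1_J$, all terms of the form are non-positive if $d\le b$. If $d>b$, its value is at most $-\tau^bO_b+\tau^{b+1}I_b\le0$. This proves the claim.

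Since $L_d$ is monotone, $0\le L_d(w^{t+1})\le L_d(w^t)+m\varepsilon_t$. So every $L_d(w^t)$ converges, and hence so does every $w^t_{(a)}$.

Suppose that exactly $b$ of these limits equal the largest one, $\bar w$. If $b=m$, we are done. Otherwise let $w'<\bar w$ be the next limit. An index $j$ outside the top $b$ at time $t$ satisfies
$$w_j^{t+1}\le cw'+(1-c)\bar w+o(1).$$
For large $t$ it therefore stays outside. So the set of the top $b$ indices is eventually constant, and those coordinates tend to $\bar w$. ∎

### B.4 Proof of Theorem 1

Take $x^*$ from Lemma 3. At time $t$, write
$$p_j=\frac{\pi_j}{\pi_j^*},\qquad q_i=\frac{\beta_i}{\beta_i^*},\qquad y_{ij}=\frac{x_{ij}}{X_j},\qquad f_{ij}=\frac{\alpha_{ij}x_{ij}}{K_i},$$
and use primes for time $t+1$. We have $\sum_iy_{ij}=1$ and $\sum_jf_{ij}\le1$. The logarithms of $p_j$ and $q_i$ are bounded by Lemma 2, and their time averages tend to $0$ by Lemma 3.

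Below, $\varepsilon_t$ denotes a sufficiently large constant times $\sum_{ij\notin E^*}(x^t_{ij}+x_{ij}^{t+1})$. It is summable by (5).

Let $\eta_j=\big(\sum_iy_{ij}\rho_{ij}/q_i\big)^{-1}$. Rule (1) gives $X_j'/X_j=p_j/\eta_j$. The mean value theorem, applied to $\ln P_j$ as a function of $\ln X$, gives the first identity below. The second is the definition of $\beta_i$:
$$p_j'=p_j^{1-\theta_j}\eta_j^{\theta_j},\qquad q_i=\max\Big\{\frac1{\beta_i^*},\ \sum_kf_{ik}\rho_{ik}p_k\Big\}. \tag{7}$$
Here $\theta_j$ is a value of $-XP_j'(X)/P_j(X)$ on a fixed compact interval. So $\theta_0\le\theta_j\le1$ for a constant $\theta_0>0$.

**Upper bound.** Put $w_j=\max\{p_j-1,0\}$. By (7), $q_i\le1+\sum_kf_{ik}w_k$. Harmonic and geometric means are at most arithmetic means, so
$$\eta_j\le\sum_iy_{ij}\frac{q_i}{\rho_{ij}}\le\sum_iy_{ij}q_i+\varepsilon_t,\qquad p_j'\le(1-\theta_j)p_j+\theta_j\eta_j.$$
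Hence
$$w_j'\le(1-\theta_j)w_j+\theta_j\sum_{i,k}y_{ij}f_{ik}w_k+\varepsilon_t.$$
Set $A_{jk}=\theta_j\sum_iy_{ij}f_{ik}$ for $k\ne j$, and choose $A_{jj}$ so that row $j$ sums to $1$. Then
$$A_{jj}\ge1-\theta_j+\theta_j\sum_iy_{ij}f_{ij},$$
and so $w'\le Aw+\varepsilon_t\mathbf 1$.

The diagonal is bounded away from $0$, because some firm has $x_{ij}\ge X_j/|N|$. For $k\neq j$, both $A_{jk}$ and $A_{kj}$ are within constant factors of $\sum_ix_{ij}x_{ik}$. So Lemma 4 applies.

If $\max_jw_j$ had a positive limit, some $p_j$ would converge to a number above $1$. This contradicts its time average. Thus $w\to0$, and every $p_j$ and $q_i$ has limit superior at most $1$.

**Lower bound.** Let $z_t$ be the minimum of all the $p_j$ and $q_i$ at time $t$. Since $\rho\le1$, we have $\eta_j\ge z_t$, so $p_j'\ge z_t$. If $\beta_i=1$, then $q_i'\ge q_i$. If $\beta_i>1$, then $\sum_kf'_{ik}=1$, and (7) gives $q_i'\ge z_t-\varepsilon_t$.

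So $z_{t+1}\ge z_t-\varepsilon_t$, and the bounded sequence $z_t$ converges. If its limit were below $1$, the upper bound would give
$$\limsup_t\Big(\sum_j\ln p_j+\sum_i\ln q_i\Big)<0,$$
again contradicting the time averages. Hence $\ell(x^t)\to\ell^*$, and PR converges. The statement about $\xi^t$ follows from Lemma 3. ∎

### B.5 Proof of Lemma 5

Let $x'=Tx$. Since $s^2P_j(s)$ is strictly increasing,
$$\int_{X_j}^{X_j'}P_j(s)\,ds\ \ge\ X_j^2\pi_j\int_{X_j}^{X_j'}\frac{ds}{s^2}=\pi_j\Big(X_j-\frac{X_j^2}{X_j'}\Big),$$
with equality only if $X_j'=X_j$. By Cauchy–Schwarz, $X_j^2/X_j'\le\sum_ix_{ij}/g_{ij}$, with equality only if $g_{ij}$ is the same for all producers of $j$. Therefore
$$\omega_j\int_{X_j}^{X_j'}P_j(s)\,ds\ \ge\ \sum_i\frac{\omega_j\pi_j}{g_{ij}}(x'_{ij}-x_{ij})=\sum_i\kappa_i\beta_i\alpha_{ij}(x'_{ij}-x_{ij}).$$
Summing over $j$ gives
$$W_E(x')-W_E(x)\ge\sum_i\kappa_i(\beta_i-1)(B_i'-B_i).$$
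Each term is non-negative, because $\beta_i>1$ implies $B_i'=K_i$. If $W_E(x')=W_E(x)$, the two equality conditions give $g_{ij}=1$ on the support of $x$. So $x'=x$.

Now let $a$ be a fixed point with support $E'\subseteq E$. On $E'$ we have $\partial W_E/\partial x_{ij}=\kappa_i\alpha_{ij}(\beta_i(a)-1)$ at $a$. The derivative at $a$ towards any feasible $x$ supported in $E'$ is thus
$$\sum_i\kappa_i(\beta_i(a)-1)\big(B_i(x)-B_i(a)\big)\le0.$$
So $a$ maximizes the concave function $W_E$ among these profiles. Since $W_E$ is strictly concave in the totals, $E'$ determines both $W_E(a)$ and $\pi(a)$. It also determines $\beta_i(a)$, which equals $r_{ij}\pi_j$ if $ij\in E'$, and equals $1$ if firm $i$ produces nothing. There are finitely many choices of $E'$. ∎

### B.6 Proof of Lemma 6

We first record two facts.

*(F1) On the support of any limit point of $(x^t)$, the matrix $v$ factorizes.* Take logarithms in (3), divide by $t$, and pass to a subsequence along which the bounded vector $H^t/t$ also converges. This shows that $r$ factorizes on the support. By non-resonance, so do $\alpha$ and $v$.

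*(F2) A bounded sequence with finitely many accumulation points, whose increments tend to $0$, converges.*

On $E^*$ we have $r_{ij}=\beta_i^*/\pi_j^*$. By non-resonance, there are positive numbers $c_i,d_j$ with $c_i\alpha_{ij}=d_j$ on $E^*$. We must show that $h^t=o(t)$.

**Step 1: record times.** Suppose that $\limsup_t(\max_\nu h_\nu^t)/t>\varepsilon>0$. Then $\max h^t-\varepsilon t$ is unbounded above, so it attains its running maximum at some times $t_k\to\infty$. At these times,
$$\max h^{t_k-s}\le\max h^{t_k}-\varepsilon s\qquad(0\le s\le t_k). \tag{8}$$
Pass to a subsequence along which:

- $x^{t_k-s}$ converges to some $a^{-s}$, for each $s\ge0$;
- for each node $\nu$, the gap $\max h^{t_k}-h_\nu^{t_k}$ either stays bounded or tends to infinity.

Let $V\neq\emptyset$ be the set of nodes whose gap stays bounded.

**Step 2: a fixed point in the past.** We have $Ta^{-s-1}=a^{-s}$. So all the $a^{-s}$ have the same support $E$, and by (F1) Lemma 5 applies to $E$. The sequence $W_E(a^{-s})$ is monotone and bounded. Hence every accumulation point of $(a^{-s})$ is a fixed point, and the increments of $(a^{-s})$ tend to $0$.

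Fix one accumulation point $a$. Its support lies in $E$. By Lemma 5 and (F2), $\ell(a^{-s})\to\ell(a)$. For $\nu\in V$, inequality (8) gives, with $C$ independent of $s$,
$$\sum_{u=1}^s\big(\ell_\nu(a^{-u})-\ell_\nu^*\big)=\lim_k\big(h_\nu^{t_k}-h_\nu^{t_k-s}\big)\ge\varepsilon s-C.$$
Thus $\ell_\nu(a)>\ell_\nu^*$. So goods in $V$ satisfy $X_j(a)<X_j^*$. Firms in $V$ satisfy $\beta_i(a)>1$, and hence $B_i(a)=K_i$.

**Step 3: the cut.** Equation (5) has two consequences.

(i) *If $i\in V$ and $a_{ij}>0$, then $ij\in E^*$ and $j\in V$.* Indeed, $x_{ij}^{t_k}$ has a positive limit, while $h_j^{t_k}-h_i^{t_k}$ is bounded above. This forces $\rho_{ij}=1$, and then $h_j^{t_k}-h_i^{t_k}$ is also bounded below.

(ii) *If $j\in V$ and $x^*_{ij}>0$, then $i\in V$.* Here $\rho_{ij}=1$ and $x_{ij}^{t_k}$ is bounded, so $h_i^{t_k}\ge h_j^{t_k}-C$.

By (i) and Step 2, $V$ contains a good. Therefore
$$\sum_{i\in V}c_iK_i=\sum_{i\in V}c_iB_i(a)\le\sum_{j\in V}d_jX_j(a)<\sum_{j\in V}d_jX_j^*\le\sum_{i\in V}c_iB_i^*\le\sum_{i\in V}c_iK_i.$$
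The first inequality uses (i) and the third uses (ii). This is a contradiction.

**Step 4: the other direction.** Suppose that $\liminf_t(\min_\nu h_\nu^t)/t<0$. Repeat Steps 1 and 2 with $-h$ in place of $h$, so that $V$ consists of the nodes within bounded distance of the minimum. Now $\ell_\nu(a)<\ell_\nu^*$ on $V$. So goods in $V$ have $X_j(a)>X_j^*$, and firms in $V$ have $\beta_i^*>1$, hence $B_i^*=K_i$.

If $j\in V$ and $a_{ij}>0$, then $h_j^{t_k}-h_i^{t_k}$ is again bounded above. As in (i), it follows that $ij\in E^*$ and $i\in V$. If $i\in V$ and $x^*_{ij}>0$, then $h_j^{t_k}\le h_i^{t_k}+C$, so $j\in V$. In particular, $V$ contains a good. The chain of inequalities in Step 3 now holds with $a$ and $x^*$ exchanged, which is again a contradiction. ∎

### B.7 Proof of Theorem 2

An ME $x^*$ exists by Lemma 1. Lemma 6 holds for every ME, so the equilibrium prices are unique. By (5), all limit points of the orbit are supported in $E^*$. Since $v$ factorizes on $E^*$, the function $W=W_{E^*}$ of Lemma 5 is defined.

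Suppose that $W(x^t)$ does not converge. Choose a number $c$ strictly between its lower and upper limits that is not the value of $W$ at any fixed point supported in $E^*$. Then $W(x^t)\ge c>W(x^{t+1})$ for infinitely many $t$. A limit point $a$ along these times satisfies $W(a)\ge c\ge W(Ta)$. By Lemma 5, $a$ is a fixed point with $W(a)=c$, a contradiction.

So $W(x^t)$ converges. Every limit point $a$ then has $W(Ta)=W(a)$ and is a fixed point. Consequently $x^{t+1}-x^t\to0$. By Lemma 5 and (F2), $\ell(x^t)$ converges. By Lemma 6, its limit is $\ell^*$. ∎

## Appendix C. Missing Proofs in Section 5

In parts (a) and (b) we take all $r_{ij}\ge R$, where $R$ is so large that $RP(X)>1$ for every feasible total $X$. A firm that spends all its capital then continues to do so. Its next output vector is the multiple of $(r_{ij}\pi_jx_{ij})_j$ that costs exactly $K_i$.

### C.1 Proof of Theorem 3(a)

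Choose $Y<Z$ with $YP(Y)>ZP(Z)$, and put $k=P(Y)/P(Z)$. Then $1<Z/Y<k$, so some $\tau\in(0,1)$ satisfies $1/\tau<Z/Y<k\tau$. Hence there are $a,b>0$ with
$$a+\tau b=Y,\qquad k\tau a+b=Z.$$
Take $r_{ij}=R$ and
$$\alpha_{11}=\alpha_{22}=(1-\tau)b,\qquad \alpha_{12}=\alpha_{21}=(k\tau-1)a,\qquad K_1=K_2=(k-1)\tau ab.$$
Let firm 1 produce $(a,b)$ and firm 2 produce $(\tau b,k\tau a)$. Both spend exactly their capital. The totals are $(Y,Z)$, so $\pi_1/\pi_2=k$.

In the next round firm 1 therefore produces $(k\tau a,\tau b)$ and firm 2 produces $(b,a)$. This is the initial state with both the firms and the goods exchanged. That exchange is a symmetry of the market, so the following round restores the initial state. Since $Y\ne Z$, the period is two. ∎

### C.2 Proof of Theorem 3(b)

We use the following facts about continuous self-maps $f$ of a compact interval.

1. If $f$ is piecewise monotone, its topological entropy is the exponential growth rate of the number of monotone pieces of $f^n$ [20, Ch. 4].
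2. Topological entropy is lower semicontinuous in the uniform topology [20, Ch. 4].
3. If $f$ has positive entropy, some iterate of $f$ has a point of period three [20, Ch. 4].
4. If $f$ has a point of period three, or a point $a$ with $f^3(a)\le a<f(a)<f^2(a)$, then $f$ is Li-Yorke chaotic [19].

**The market.** Fix $\lambda>1$ and $\epsilon>0$. All firms have capital $1$, with $r_{i1}=\lambda R$ and $r_{i2}=R$. Their costs, and a curve of profiles indexed by $z>0$, are as follows.

| Firm | Costs | Outputs |
|---|---|---|
| 1 | $(\epsilon,\ 1/\epsilon)$ | $(z,\ \epsilon)/(1+\epsilon z)$ |
| 2 | $(1/\epsilon,\ 1)$ | $(\epsilon z,\ 1)/(1+z)$ |
| 3 (good 1 only) | $1$ | $1$ |

Every firm spends exactly $1$. In each round, firms 1 and 2 multiply their ratios $x_{i1}/x_{i2}$ by the same factor $\lambda\pi_1/\pi_2$. So the curve is invariant, and on it PR is
$$z\mapsto\lambda z\,(X_2/X_1)^\gamma.$$

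**The limit map.** As $\epsilon\to0$, we have $X_1\to1+z$ and $X_2\to1/(1+z)$, uniformly on compact subsets of $(0,\infty)$. In the coordinate $s=\log_\lambda z$, the limiting map is
$$s\mapsto s+1-2\gamma\log_\lambda(1+\lambda^s).$$
It is within $2\gamma\ln2/\ln\lambda$ of
$$f(s)=1+\min\{s,-\sigma s\},\qquad \sigma=2\gamma-1>1.$$
The map $f$ sends $I=[-2\sigma,2]$ onto $[1-2\sigma,1]$, which lies in the interior of $I$. Taking $\lambda$ large and then $\epsilon$ small, PR therefore induces a self-map $F$ of $I$ that is as close to $f$ as we wish.

**Entropy.** Let $k=\lceil2\sigma\rceil+1$. Since $f(s)=s+1$ for $s<0$, any $k$ consecutive points of an orbit in $I$ include a non-negative one. So all slopes of $f^k$ have modulus at least $\sigma$. The total variation of $f^{kn}$ is then at least $\sigma^n|I|$, so $f^{kn}$ has at least $\sigma^n$ monotone pieces.

By fact 1, $f$ has positive entropy. By fact 2, so does $F$. By facts 3 and 4, some iterate of $F$ has an uncountable scrambled set, and this set is also scrambled for $F$.

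**All periods.** If $\gamma>3/2$, then $\sigma>2$, and $f$ maps
$$-1\mapsto0\mapsto1\mapsto1-\sigma<-1.$$
The strict inequalities $f^3(-1)<-1<f(-1)<f^2(-1)$ persist for $F$ close to $f$. By fact 4, $F$ is Li-Yorke chaotic. ∎

### C.3 Proof of Theorem 3(c)

With one firm and one good, PR is the map $X\mapsto\min\{K/\alpha,\ rXP(X)\}$.

Suppose that $Y^2P(Y)=Z^2P(Z)$ with $Y<Z$. Take $K/\alpha\ge Z$ and $r=Z/(YP(Y))$. Then $Y\mapsto Z\mapsto Y$.

For $P=X^{-\gamma}$, put $s=\ln(X/r^{1/\gamma})$ and $D=\ln\big(K/(\alpha r^{1/\gamma})\big)>0$. The map becomes $s\mapsto\min\{D,(1-\gamma)s\}$. If $\gamma\ge2$, it sends $D$ to $(1-\gamma)D$, and sends this point to $\min\{D,(\gamma-1)^2D\}=D$. ∎
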